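\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bone}{\boldsymbol{1}}
\def\trans{^{\rm T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\bf Kernel ridge regression imputation with arbitrary covariates and dependent nonresponse: efficiency and exact minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel ridge regression imputation is known to estimate a mean efficiently from independent and identically distributed data, under spectral conditions on the kernel. We first show that its efficient linearization needs no spectral condition and no restriction on the dependence among the covariates. For a bounded kernel, the inverse propensity score only has to be integrable. We then allow the response indicators to be dependent in blocks of growing size $b$. For every bounded kernel of rank at least two, we determine the minimax rate up to constants, in terms of leave-one-out prediction variances. The imputation estimator with tuning parameter $1/n$ attains this rate without knowledge of the blocks. For the Sobolev space of order $\ell$ in dimension $d\ne\ell$, the rate is $n^{-1/2}+(b/n)^{\min(1,\ell/d)}$. The estimator remains efficient when $b$ is of smaller order than $n^{\min\{1/2,\,1-d/(2\ell)\}}$, and no estimator is uniformly root-$n$ consistent when $b$ is of larger order.
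\end{abstract}

\section{Introduction}

Missing values often occur together. A sensor that fails stays off for many hours, and a survey item may be lost for a whole school or village. The covariates used for imputation are frequently dependent as well, with trends and long memory. It is therefore useful to know how much dependence a nonparametric imputation estimator can tolerate, and whether another estimator could tolerate more.

For independent and identically distributed (i.i.d.)\ data, \citet{cheng} proved root-$n$ consistency of imputation by kernel smoothing. \citet{wk} studied imputation by kernel ridge regression (KRR). Their Theorem 1 states that the imputed mean attains the semiparametric variance bound, assuming a Sobolev kernel, uniform moment bounds on its eigenfunctions, and a propensity score bounded away from zero. \citet{wong} and \citet{kallus} obtained root-$n$ rates for related kernel balancing weights. \citet{hmz} identified the minimax linear weighting estimator with a KRR plug-in, and proved its efficiency under conditions on the eigenvalues and eigenfunctions. \citet{hw} allowed weaker overlap for an augmented estimator. \citet{mou} gave risk bounds without overlap that are optimal up to constants, and \citet{tuo} treated linear functionals of Sobolev KRR. Efficiency under low smoothness is studied by \citet{liu}, and sieve imputation by \citet{han}.

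For dependent data, \citet{zaytsev} analyzed kernel mean matching under $\beta$-mixing, and \citet{yu} developed semiparametric inference for mixing time series. \citet{balkus} examined cross-fitting with correlated units. Another approach conditions on the covariates and the response indicators, and then linear estimators are nearly minimax \citep{donoho,ak}. The least favorable regression function in that approach may depend on which units responded. The conditional theory also leaves open how large the optimal risk is under a given response mechanism.

We improve Theorem 1 of \citet{wk} in three steps, without changing the estimator. First, we remove the Sobolev, eigenfunction and strict positivity conditions. The covariates may have any joint distribution with a common marginal, and the response indicators and errors may be weakly correlated. Second, we bound the linearization error in finite samples when the response indicators are dependent in blocks of any size. Third, we prove a lower bound for all estimators that matches the resulting rate, kernel by kernel. We are not aware of an earlier characterization of this kind.

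Section 2 introduces the notation and recalls the result to be improved. Section 3 gives the two linearization theorems, and Section 4 gives the minimax rate. Section 5 evaluates the conditions for common kernels, and Section 6 discusses limitations. All proofs are in the supplementary material at the end.

\section{Basic setup}

We observe $(x_i,\delta_i,\delta_iy_i)$ for $i=1,\ldots,n$. The covariate $x_i$ lies in a measurable space $\mathcal X$, the response indicator is $\delta_i\in\{0,1\}$, and $y_i=m(x_i)+\epsilon_i$. We write $\bx$, $\bdelta$ and $\beps$ for the corresponding $n$-tuples. Their joint distribution may change with $n$.

Let $K$ be a measurable positive semidefinite kernel whose reproducing kernel Hilbert space $\cH$ is separable. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\cH$. Put $K_x=K(\cdot,x)$ and $K_i=K_{x_i}$. The KRR imputation estimator is
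\begin{align}
\hat\theta_I&=\frac1n\sum_{i=1}^n\{\delta_iy_i+(1-\delta_i)\hat m(x_i)\},\notag\\
\hat m&=\argmin_{f\in\cH}\Big[\frac1n\sum_{i=1}^n\delta_i\{y_i-f(x_i)\}^2+\lambda\|f\|^2\Big].\notag
\end{align}
We scale the loss by $1/n$, which is the scale on which the tuning conditions of \citet{wk} are expressed.

Let $\pi$ be the propensity score, and put $\omega=1/\pi$ and $g=\omega-1$. Define
\[
\theta_n=\frac1n\sum_{i=1}^nm(x_i),\qquad
\eta_i=m(x_i)+\delta_i\omega(x_i)\epsilon_i,\qquad
\bar\eta=\frac1n\sum_{i=1}^n\eta_i .
\]
We call $\hat\theta_I$ \emph{efficient} if it is first-order equivalent to the oracle $\bar\eta$, which uses the true $m$ and $\pi$:
\begin{equation}\label{lin}
\hat\theta_I=\bar\eta+o_p(n^{-1/2}).
\end{equation}
For i.i.d.\ data with $\theta=E(Y)$, this gives
\begin{equation}\label{clt}
n^{1/2}(\hat\theta_I-\theta)\to N(0,\sigma^2),\qquad
\sigma^2=\Var\{m(X)\}+E\{\Var(Y\mid X)/\pi(X)\},
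\end{equation}
where $\sigma^2$ is the semiparametric bound of \citet{rrz}.

Theorem 1 of \citet{wk} asserts \eqref{clt} for i.i.d.\ data and the univariate Sobolev kernel of order $\ell$. It assumes that $m\in\cH$, that the conditional variance is bounded, and that $\pi\ge c>0$. It also assumes uniformly bounded moments of order $2k\ge4$ for the Mercer eigenfunctions, and
\begin{equation}\label{old}
n\lambda\to0,\qquad n\lambda^{1/(2\ell)}\to\infty .
\end{equation}

\section{Main Theory}

We use the following assumptions. In asymptotic statements, $K$, $m$, $\pi$, $\mathbb P$ and the constants $\bar\sigma$, $C_0$, $c$ do not depend on $n$.

\begin{description}
\item{[A1]} $m\in\cH$, $E(\beps\mid\bx,\bdelta)=0$ and $\Var(\beps\mid\bx,\bdelta)\preceq\bar\sigma^2I_n$.
\item{[A2]} $\Pr(\delta_i=1\mid\bx)=\pi(x_i)>0$ for each $i$.
\item{[A3]} Each $x_i$ has marginal distribution $\mathbb P$, and $\cH$ is dense in $L^2(\mathbb P)$. For $X\sim\mathbb P$, we have $E[\omega(X)\{1+K(X,X)\}]<\infty$.
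\item{[A4]} $\Var(\bdelta\mid\bx)\preceq C_0\,\mathrm{diag}\{\pi(x_1),\ldots,\pi(x_n)\}$.
\end{description}

Assumptions [A1] and [A2] express missingness at random for the whole sample. Assumption [A3] concerns only the marginal distribution, so neither mixing nor ergodicity is required. Its density requirement holds for every $\mathbb P$ when $K$ is a Sobolev or Gaussian kernel. For a bounded kernel, its moment requirement is $E\{1/\pi(X)\}<\infty$. This is necessary for $\sigma^2<\infty$ whenever $\Var(Y\mid X)$ is bounded away from zero. Assumption [A4] holds with $C_0=1$ for conditionally independent responses. More generally, it holds when the absolute row sums of their conditional correlation matrix are bounded.

Define $\|f\|_n^2=n^{-1}\sum_i\delta_if(x_i)^2$ and
\begin{gather*}
\hat\Sigma=\frac1n\sum_i\delta_iK_i\otimes K_i,\qquad
\hat g=(\hat\Sigma+\lambda)^{-1}\frac1n\sum_i(1-\delta_i)K_i,\qquad
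\xi=\frac1n\sum_i\{1-\delta_i\omega(x_i)\}K_i,\\
\hat A(\lambda)=\min_{f\in\cH}\{\|f-g\|_n^2+\lambda\|f\|^2\},\qquad
D(\lambda)=\langle\xi,(\hat\Sigma+\lambda)^{-1}\xi\rangle .
\end{gather*}
The first identity in the next lemma is the known weighting form of KRR \citep[Lemma 1]{hmz}.

\begin{lemma}\label{L1}
Let $m\in\cH$ and $\lambda>0$. Then $\hat\theta_I=n^{-1}\sum_i\delta_i\{1+\hat g(x_i)\}y_i$, and
\begin{gather}
\hat\theta_I-\bar\eta=\frac1n\sum_i\delta_i\{\hat g(x_i)-g(x_i)\}\epsilon_i-\lambda\langle\hat g,m\rangle,\label{dec}\\
\|\hat g-g\|_n^2+\lambda\|\hat g\|^2\le2\{\hat A(\lambda)+D(\lambda)\}.\label{Q}
\end{gather}
\end{lemma}

Under [A2], the approximation term satisfies
\[
E\hat A(\lambda)\le A(\lambda):=\inf_{f\in\cH}\Big[\frac1n\sum_iE\big[\pi(x_i)\{f(x_i)-g(x_i)\}^2\big]+\lambda\|f\|^2\Big].
\]
Under [A3], $A(\lambda)\to0$ as $\lambda\to0$. Indeed, $g\in L^2(\pi\,d\mathbb P)$ because $\pi g^2\le\omega$, and $\cH$ is dense in that space by truncation. The main task is therefore to control $D(\lambda)$. We do so without comparing $\hat\Sigma$ with a population operator, to which it need not converge.

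\begin{theorem}\label{T1}
Suppose that [A1]--[A4] hold. Let $\lambda$ be any tuning parameter, possibly depending on all the data, such that $\log(n\lambda)=O_p(1)$. Then \eqref{lin} holds. In particular, \eqref{clt} holds for i.i.d.\ data.
\end{theorem}

\begin{remark}
The choice $\lambda=1/n$, which \eqref{old} excludes, works for every kernel satisfying [A3]. So does generalized cross-validation restricted to an interval $[a_1/n,a_2/n]$ with fixed $0<a_1\le a_2$.
\end{remark}

\begin{remark}
Suppose also that the errors are i.i.d.\ with variance $\sigma_\epsilon^2>0$ and independent of $(\bx,\bdelta)$. Then
\[
n^{1/2}(\hat\theta_I-\theta_n)/(\sigma_\epsilon\|1+\hat g\|_n)\to N(0,1),
\]
whatever the dependence among the covariates. To verify this, observe that the variables $\delta_i\omega(x_i)^2$ are identically distributed and integrable, so their maximum is $o_p(n)$. Also, $\|\omega\|_n\ge n^{-1}\sum_i\delta_i\omega(x_i)=1+o_p(1)$ by [A4]. Lindeberg's theorem therefore applies to $\bar\eta-\theta_n$ given $(\bx,\bdelta)$. Finally, the proof of Theorem \ref{T1} shows that $\|\hat g-g\|_n=o_p(1)$.
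\end{remark}

Assumption [A4] fails when values go missing in blocks whose size grows with $n$. For that case we use the following condition.

\begin{description}
\item{[A5]} $\kappa=\sup_xK(x,x)<\infty$ and $\pi\ge c>0$. Moreover, $n=Nb$, and there is a fixed partition of the units into $b$ classes of size $N$ such that, given $\bx$, the response indicators within each class are independent.
\end{description}

No restriction is placed on the dependence between classes. For $N$ independent clusters of size $b$, each class takes one unit from every cluster. For a $(b-1)$-dependent sequence of indicators, the classes are the residues modulo $b$. The case $b=1$ is independent response.

Let $Z=(z_1,\ldots,z_k)$ be a list of points with Gram matrix $\bK_Z$, and let $\mathbf k_x=(K(x,z_j))_{j\le k}$. For $\tau>0$, the prediction variance of kriging at $x$ is
\[
s_\tau^2(x\mid Z)=K(x,x)-\mathbf k_x\trans(\bK_Z+\tau I)^{-1}\mathbf k_x .
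\]
It equals $K(x,x)$ for the empty list. Write $Z_{-j}$ for the list without $z_j$. The largest total leave-one-out variance on at most $N$ points is
\begin{equation}\label{Lam}
\Lambda_N(\tau)=\max_{k\le N}\ \sup_{Z\in\mathcal X^k}\ \sum_{j=1}^ks_\tau^2(z_j\mid Z_{-j}).
\end{equation}
The function $\Lambda_N$ depends on the kernel only.

\begin{theorem}\label{T2}
Suppose that [A1], [A2] and [A5] hold. Let $\lambda>0$ be nonrandom, and put $\rho=\Lambda_N(N\lambda)/(N^2\lambda)$. Then, for every joint distribution of the covariates,
\begin{equation}\label{fs}
nE(\hat\theta_I-\bar\eta)^2\le2\max(\bar\sigma^2,\,n\lambda\|m\|^2)\,\{A(\lambda)+4c^{-2}\rho\},
\end{equation}
where $A(\lambda)\le1/c$. If also [A3] holds, $n\lambda=O(1)$ and $\rho\to0$, then \eqref{lin} holds.
\end{theorem}

\section{Minimax optimality}

We now show that $\Lambda_N$ measures the difficulty of the problem itself. Let $\mathcal P_{n,b}$ be the set of all models with the following properties. The covariates are nonrandom points of $\mathcal X$, and $\|m\|\le1$. Assumptions [A2] and [A5] hold with $c=1/3$. The errors are i.i.d.\ $N(0,1)$ and independent of $\bdelta$. Define
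\[
r_n^2=\frac1n+\frac{\Lambda_N(1/b)}{N^2}.
\]
Thus $nr_n^2=1+\rho$ when $\lambda=1/n$.

\begin{theorem}\label{T3}
Let $K$ be a bounded kernel with $\dim\cH\ge2$. For all $N,b\ge1$, the estimator $\hat\theta_I$ with $\lambda=1/n$ satisfies
\[
\sup_{\mathcal P_{n,b}}E(\hat\theta_I-\theta_n)^2\le144\,r_n^2 .
\]
Conversely, there are an absolute constant $p_*>0$ and a constant $c_K>0$, depending only on $K$, such that
\[
\inf_{\tilde\theta}\ \sup_{\mathcal P_{n,b}}\Pr\big(|\tilde\theta-\theta_n|\ge c_Kr_n\big)\ge p_* .
\]
The infimum is over all estimators, including those that know the partition in [A5].
\end{theorem}

Theorems \ref{T2} and \ref{T3} give three regimes in terms of $\rho=n\Lambda_N(1/b)/N^2$. If $\rho\to0$, KRR imputation is efficient under [A3]. If $\rho$ stays bounded, it is uniformly root-$n$ consistent. If $\rho\to\infty$, no estimator is uniformly root-$n$ consistent. In all three regimes it attains the minimax rate, although it uses neither $b$ nor the partition. As usual for a minimax bound, the least favorable covariates, $m$ and $\pi$ vary with $n$.

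\section{Application to Sobolev and Gaussian kernels}

To evaluate $\Lambda_N$, define the squared widths
\[
e_k=\inf_{V}\ \sup_{x\in\mathcal X}\ \mathrm{dist}^2(K_x,V),\qquad k=0,1,\ldots,
\]
where $V$ ranges over the subspaces of $\cH$ of dimension at most $k$.

\begin{lemma}\label{L2}
For every bounded kernel,
\[
\kappa\le\Lambda_N(\tau)\le2\min_{k\ge0}(k\tau+Ne_k)+16\sum_{k=0}^{N-1}e_k .
\]
\end{lemma}

\begin{corollary}\label{C1}
Let $\cH$ be the Sobolev space of integer order $\ell>d/2$ on $[0,1]^d$, with any equivalent Hilbert norm. Put
\[
\psi_N=\begin{cases}N^{-2\ell/d},&\ell<d,\\ N^{-2}\log(2N),&\ell=d,\\ N^{-2},&\ell>d.\end{cases}
\]
\begin{description}
\item{(a)} Suppose that [A1], [A2] and [A5] hold and that the covariates have a common marginal distribution $\mathbb P$. Then \eqref{lin} holds if $n\lambda=O(1)$ and $\lambda/\psi_N\to\infty$.
\item{(b)} Suppose in addition that the covariates within each class are independent and that $\mathbb P$ has a density bounded away from zero. Then \eqref{lin} holds if $n\lambda=O(1)$ and $N\lambda^{d/(2\ell)}\to\infty$.
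\item{(c)} If $\ell\ne d$, the minimax rate is $r_n\asymp n^{-1/2}+(b/n)^{\min(1,\ell/d)}$. If $\ell=d$, the same holds up to a factor of at most $\{\log(2N)\}^{1/2}$ in the second term.
\end{description}
\end{corollary}

For $\ell\ne d$, the critical block size is therefore
\[
b_n^*=n^{\min\{1/2,\ 1-d/(2\ell)\}} .
\]
KRR imputation with $\lambda=1/n$ is efficient if $b/b_n^*\to0$. No estimator is uniformly root-$n$ consistent if $b/b_n^*\to\infty$. Smoothness beyond $\ell=d$ does not raise the threshold above $n^{1/2}$. The reason is that a single missing block, with covariates unlike all the others, carries weight $b/n$ in the mean.

\begin{remark}
Take $b=d=1$. Part (b) covers the whole range \eqref{old} and extends it to $n\lambda=O(1)$. It uses a lower bound on the density in place of the eigenfunction condition of \citet{wk}. Part (a) shows that neither condition is needed when $n^2\lambda\to\infty$ and $\ell\ge2$, or when $n^2\lambda/\log n\to\infty$ and $\ell=1$.
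\end{remark}

\begin{remark}\label{R4}
Suppose that $\sum_ke_k<\infty$. Then $e_k=O(1/k)$ by monotonicity, and Lemma \ref{L2} gives, for $\lambda\le1$,
\[
\kappa(N^2\lambda)^{-1}\le\rho\le C\{(N^2\lambda)^{-1/2}+(N^2\lambda)^{-1}\}.
\]
Hence $r_n\asymp n^{-1/2}+b/n$, and the critical block size is $n^{1/2}$. In every fixed dimension, this applies to the Gaussian kernel on a cube. It also applies to the tensor product of second-order Sobolev kernels used in the simulations of \citet{wk}. Both cases are verified in Section S6.
\end{remark}

\section{Concluding Remarks}

The efficiency of KRR imputation does not depend on spectral regularity of the kernel or on independence of the covariates. Under block dependence of the response indicators, the single quantity \eqref{Lam} governs both its risk and the smallest risk of any estimator.

Some restrictions remain. As in \citet{wk}, we assume $m\in\cH$. Assumption [A1] requires the errors to have mean zero given all covariates and indicators, so it excludes nonresponse that reacts to earlier outcomes. It also requires weakly correlated errors when $\bar\sigma$ is fixed, although \eqref{fs} remains valid if $\bar\sigma$ grows. Finally, for Sobolev spaces with $\ell=d$, we have evaluated the rate of Theorem \ref{T3} only up to a logarithmic factor.

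\section*{Supplementary material}

For a positive invertible operator $B$,
\begin{equation}\label{var}
\langle z,B^{-1}z\rangle=\sup_f\{2\langle z,f\rangle-\langle f,Bf\rangle\}.
\end{equation}
The left side is thus convex in $z$, decreasing in $B$, and subadditive in the pair $(z,B)$. We also use three standard identities. They follow from the Woodbury formula, the Schur complement formula and the representer theorem, respectively:
\begin{gather}
s_\tau^2(x\mid Z)=\tau\Big\langle K_x,\Big(\sum_jK_{z_j}\otimes K_{z_j}+\tau\Big)^{-1}K_x\Big\rangle
=\sup_{f\ne0}\frac{f(x)^2}{\|f\|^2+\tau^{-1}\sum_jf(z_j)^2},\label{F1}\\
[(\bK_Z+\tau I)^{-1}]_{jj}=\{s_\tau^2(z_j\mid Z_{-j})+\tau\}^{-1},\label{F2}\\
t\trans(\bK_Z+\tau I)^{-1}t=\min_{f\in\cH}\Big[\|f\|^2+\tau^{-1}\sum_j\{f(z_j)-t_j\}^2\Big].\label{F3}
\end{gather}
By \eqref{F1}, $s_\tau^2(x\mid Z)$ does not decrease when $\tau$ increases or when points are removed from $Z$. It is at most $\kappa$, and it is at most $\tau$ if $x$ occurs in $Z$. Throughout, $\omega_i=\omega(x_i)$ and $u_i=1-\delta_i\omega_i$.

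\subsection*{S1. Proof of Lemma \ref{L1}}

Let $\hat\mu=n^{-1}\sum_i(1-\delta_i)K_i$. Since $\hat m=(\hat\Sigma+\lambda)^{-1}n^{-1}\sum_i\delta_iy_iK_i$, we have $\langle\hat\mu,\hat m\rangle=n^{-1}\sum_i\delta_i\hat g(x_i)y_i$. This gives the weighting form. Subtracting $\bar\eta$ leaves the noise term in \eqref{dec} and
\[
\frac1n\sum_i\{\delta_i\hat g(x_i)-(1-\delta_i)\}m(x_i)=\langle\hat\Sigma\hat g-\hat\mu,m\rangle=-\lambda\langle\hat g,m\rangle .
\]
Next, $\hat\mu=n^{-1}\sum_i\delta_ig(x_i)K_i+\xi$. Hence $\hat g=\tilde g+h$, where $\tilde g$ attains the minimum in $\hat A(\lambda)$ and $h=(\hat\Sigma+\lambda)^{-1}\xi$. Because $\|h\|_n^2+\lambda\|h\|^2=D(\lambda)$, inequality \eqref{Q} follows. \hfill$\square$

\subsection*{S2. Proof of Theorem \ref{T1}}

\emph{Step 1: $D(a/n)=o_p(1)$ for each fixed $a>0$.} By \eqref{var} and completing squares, every vector $w\in\mathbb R^n$ satisfies
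\begin{equation}\label{comp}
D(a/n)\le\frac1n\sum_i\delta_iw_i^2+\frac1{an}\Big\|\sum_i(u_i-\delta_iw_i)K_i\Big\|^2 .
\end{equation}
The choice $w=0$ is the usual comparison with inverse propensity weights \citep{wong,kallus}, and gives only $O_p(1)$. We improve it by post-stratification. By [A2] and [A4], applied to each coordinate in an orthonormal basis,
\begin{equation}\label{mom}
E\Big(\Big\|\sum_iu_ih_i\Big\|^2\ \Big|\ \bx\Big)\le C_0\sum_i\omega_i\|h_i\|^2
\end{equation}
for all $\bx$-measurable $h_i$ with values in $\cH$ or in $\mathbb R$.

Fix $\alpha>0$. By separability and [A3], there are disjoint measurable cells $\mathcal C_1,\ldots,\mathcal C_J$ and a number $M<\infty$ with the following properties. Within each cell, $\|K_x-K_{x'}\|\le\alpha$, $\omega(x)\le M$ and $K(x,x)\le M$. Outside the cells,
\[
E\big[\omega(X)K(X,X)1\{X\notin\textstyle\bigcup_j\mathcal C_j\}\big]\le\alpha^2 .
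\]
For each cell that contains $n_j\ge1$ covariates, put
\[
U_j=\sum_{x_i\in\mathcal C_j}u_i,\qquad H_j=\sum_{x_i\in\mathcal C_j}u_iK_i .
\]
If $x_i\in\mathcal C_j$, let $w_i=\omega_iU_j/n_j$, and let $\bar K_i$ be the average of $K_{i'}$ over all units $i'$ in that cell. Otherwise let $w_i=0$ and $\bar K_i=0$. Since $\delta_i\omega_i=1-u_i$,
\[
\sum_i(u_i-\delta_iw_i)K_i=F+\sum_j\frac{U_jH_j}{n_j},\qquad F=\sum_iu_i(K_i-\bar K_i).
\]
By \eqref{mom}, $E\|F\|^2\le C_0n\alpha^2\{E\omega(X)+1\}$. Likewise $E(U_j^2\mid\bx)\le C_0Mn_j$ and $E(\|H_j\|^2\mid\bx)\le C_0M^2n_j$. Whatever the cell counts are, it follows that
\[
E\Big\|\sum_j\frac{U_jH_j}{n_j}\Big\|\le JC_0M^{3/2},\qquad E\sum_i\delta_iw_i^2\le JC_0M^3 .
\]
Now \eqref{comp} gives $D(a/n)\le2\|F\|^2/(an)+O_p(1/n)$. Since $\alpha$ is arbitrary, Markov's inequality completes this step.

\emph{Step 2: uniformity in $\lambda$.} It suffices to prove \eqref{lin} uniformly over $\lambda\in[a_1/n,a_2/n]$, for fixed $0<a_1<a_2$. The function $\hat A$ is nondecreasing and $D$ is nonincreasing. On this interval, the left side of \eqref{Q} is therefore at most
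\[
Q=2\{\hat A(a_2/n)+D(a_1/n)\}=o_p(1).
\]
In particular, $n\lambda^2\langle\hat g,m\rangle^2\le a_2\|m\|^2Q$.

Let $G(\lambda)=n^{-1/2}\sum_i\delta_i\{\hat g(x_i)-g(x_i)\}\epsilon_i$. We have $\partial_\lambda\hat g=-(\hat\Sigma+\lambda)^{-1}\hat g$, and so
\[
\|\partial_\lambda\hat g\|_n^2=\langle\hat g,\hat\Sigma(\hat\Sigma+\lambda)^{-2}\hat g\rangle\le\|\hat g\|^2/\lambda\le Q/\lambda^2 .
\]
By [A1], the second moments of $G(\lambda)$ and $\lambda G'(\lambda)$ given $(\bx,\bdelta)$ are at most $\bar\sigma^2Q$. Integrating $G'$ over the interval gives
\[
E\Big\{\sup_\lambda|G(\lambda)|\ \Big|\ \bx,\bdelta\Big\}\le\bar\sigma Q^{1/2}\{1+\log(a_2/a_1)\}=o_p(1).
\]
Together with \eqref{dec}, this proves \eqref{lin}. For i.i.d.\ data, $\Var(\eta_1)=\sigma^2$ is finite by [A1] and [A3], so \eqref{clt} follows. \hfill$\square$

\subsection*{S3. Proof of Theorem \ref{T2}}

We split the sample into independent classes, as in \citet{janson}. Within each class we apply the random-subset device of decoupling theory \citep{dlp}.

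Put $\tau=N\lambda$. For a set $T$ of units, let
\[
\zeta_T=\sum_{i\in T}u_iK_i,\qquad B_T=\sum_{i\in T}\delta_iK_i\otimes K_i+\tau .
\]
Summing over the $b$ classes $I$ gives $\sum_I\zeta_I=n\xi$ and $\sum_IB_I=n(\hat\Sigma+\lambda)$. By the subadditivity of \eqref{var},
\begin{equation}\label{classes}
D(\lambda)\le\frac1n\sum_I\langle\zeta_I,B_I^{-1}\zeta_I\rangle .
\end{equation}

Condition on $\bx$ and fix a class $I$. Let $T$ be a uniformly random subset of $I$, independent of the data. Then $\zeta_I=2E_T\zeta_T$ and $B_I\succeq B_{I\setminus T}$. Convexity and monotonicity give
\[
\langle\zeta_I,B_I^{-1}\zeta_I\rangle\le4E_T\langle\zeta_T,B_{I\setminus T}^{-1}\zeta_T\rangle .
\]
Given $T$, the variables $u_j$ with $j\in T$ are independent of each other and of $B_{I\setminus T}$. They have mean zero and variance $g(x_j)\le1/c$. The cross terms therefore have expectation zero.

Let $R=\{i\in I\setminus T:\delta_i=1\}$, and let $S_j=s_\tau^2(x_j\mid(x_i)_{i\in R\setminus\{j\}})$. By \eqref{F1}, $\langle K_j,B_{I\setminus T}^{-1}K_j\rangle=S_j/\tau$ when $j\in T$. The variable $S_j$ is independent of the pair $(1\{j\in T\},\delta_j)$. Since $\Pr(j\in T)=1/2$ and $\Pr(j\in R)\ge c/2$,
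\begin{equation}\label{key}
E\langle\zeta_I,B_I^{-1}\zeta_I\rangle\le\frac2{c\tau}\sum_{j\in I}ES_j
\le\frac4{c^2\tau}E\sum_{j\in R}S_j\le\frac{4\Lambda_N(\tau)}{c^2\tau}.
\end{equation}
Inserting this in \eqref{classes} gives $ED(\lambda)\le4c^{-2}\rho$.

By \eqref{dec} and [A1],
\[
nE\{(\hat\theta_I-\bar\eta)^2\mid\bx,\bdelta\}\le\bar\sigma^2\|\hat g-g\|_n^2+n\lambda\|m\|^2\cdot\lambda\|\hat g\|^2 .
\]
Inequality \eqref{Q} now yields \eqref{fs}. The choice $f=0$ shows that $A(\lambda)\le1/c$. The last assertion holds because $A(\lambda)\to0$ under [A3]. \hfill$\square$

\subsection*{S4. Proof of Theorem \ref{T3}}

Put $\tau=1/b$ and $\Lambda=\Lambda_N(\tau)$, so that $\rho=\Lambda/(N\tau)=n\Lambda/N^2$. Theorem \ref{T2} gives $nE(\hat\theta_I-\bar\eta)^2\le6+72\rho$. Also $nE(\bar\eta-\theta_n)^2\le3$. These two inequalities give the upper bound.

For the lower bound, we link the propensity score to random signs in the regression function. This idea goes back to \citet{rr} and \citet{rtlv}. For a general kernel there are no disjoint bump functions to carry the signs, and Steps 2 and 3 construct a substitute. Since $\dim\cH\ge2$, we can fix points $x_*$ and $x_{**}$ such that $K_{x_*}$ and $K_{x_{**}}$ are linearly independent.

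\emph{Step 1: the parametric term.} Place all covariates at $x_*$ and take $\pi\equiv1$. Compare $m=0$ with the multiple of $K_{x_*}$ whose value at $x_*$ is $\mu=n^{-1/2}\min\{1,K(x_*,x_*)^{1/2}\}$. Both functions have norm at most one. By Pinsker's inequality, the two data distributions are within total variation distance $1/2$. Under one of them, any estimator has error at least $\mu/2$ with probability at least $1/4$. We may therefore assume $\rho\ge\rho_0$, where $\rho_0$ is a large constant depending only on $K$.

\emph{Step 2: reduction to functions that vanish at $x_*$.} Let $\cH^0=\{f\in\cH:f(x_*)=0\}$, with kernel $K^0$. Let $\Lambda^0$ be the quantity \eqref{Lam} for $K^0$, with the same $N$ and $\tau$. We claim that
\begin{equation}\label{pivot}
\Lambda\le C_K(\Lambda^0+N\tau),\qquad C_K=4+\kappa/K^0(x_{**},x_{**})<\infty .
\end{equation}

Take a list $Z$ of at most $N$ points, and put $v_j=s_\tau^2(z_j\mid Z_{-j})+\tau$. Let $f_j$ attain the minimum in \eqref{F3} when $t$ is the $j$th unit vector. By \eqref{F2}, this minimum is $1/v_j$. Choose $j_0$ to maximize $|f_j(x_*)|v_j^{1/2}$. For $j\ne j_0$, let $\beta_j=f_j(x_*)/f_{j_0}(x_*)$, with $0/0=0$. Then $f_j-\beta_jf_{j_0}\in\cH^0$ and $|\beta_j|\le(v_{j_0}/v_j)^{1/2}$.

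Use this function in \eqref{F3} for the kernel $K^0$, the list $Z_{-j_0}$ and the unit vector at $z_j$. By the triangle inequality, the objective is at most
\[
(v_j^{-1/2}+|\beta_j|v_{j_0}^{-1/2})^2\le4/v_j .
\]
By \eqref{F2}, the analogue of $v_j$ for $K^0$ and $Z_{-j_0}$ is thus at least $v_j/4$. Summing over $j\ne j_0$ and taking the supremum over $Z$ gives $\Lambda-\kappa\le4(\Lambda^0+N\tau)$. A list of one point shows that $\Lambda^0\ge K^0(x_{**},x_{**})>0$. This proves \eqref{pivot}.

Take $\rho_0\ge8C_K$. Then $N\tau\le\Lambda/(8C_K)$ and $\Lambda^0\ge7\Lambda/(8C_K)$. Choose a list whose total leave-one-out variance for $K^0$ is at least $5\Lambda/(8C_K)$. Delete all points whose variance is at most $\tau$. This loses at most $N\tau$ and does not reduce the other variances. It also removes every repeated point and every copy of $x_*$. We obtain distinct points $z_1,\ldots,z_k$, different from $x_*$, with $k\le N$. By \eqref{F2}, the matrix $\Gamma=(\bK^0_Z+\tau I)^{-1}$ of this list satisfies
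\begin{equation}\label{sumv}
\sum_{j=1}^k1/\Gamma_{jj}\ge\Lambda/(2C_K).
\end{equation}

\emph{Step 3: choice of amplitudes.} Let $M=\Gamma+\mathrm{diag}(\Gamma_{11},\ldots,\Gamma_{kk})$. For a uniformly random subset $S$ of $\{1,\ldots,k\}$, we have $E(\bone_S\bone_S\trans)\succeq I/4$. Hence
\[
E(\bone_S\trans M^{-1}\bone_S)\ge\frac14\tr(M^{-1})\ge\frac14\sum_j\frac1{M_{jj}}=\frac18\sum_j\frac1{\Gamma_{jj}} .
\]
By \eqref{sumv}, we can fix $S$ with $q:=\bone_S\trans M^{-1}\bone_S\ge\Lambda/(16C_K)$. Let $\alpha\in(0,1/4]$ be an absolute constant to be chosen below, and put $a=\alpha q^{-1/2}M^{-1}\bone_S$. Then
\[
a\trans Ma=\alpha^2,\qquad\sum_{j\in S}a_j=\alpha q^{1/2}.
\]

\emph{Step 4: two coupled priors.} Divide the units into $N$ groups of size $b$. For each $j\in S$, place one group at $z_j$ and give all its units the same response indicator $\Delta_j$. Place the remaining groups at $x_*$, and set $\pi=1$ outside $\{z_j:j\in S\}$. Each class in [A5] takes one unit from every group.

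Let $(\Delta_j,\nu_j)$, $j\le k$, be i.i.d. They take the values $(1,1)$, $(1,-1)$, $(0,1)$ and $(0,-1)$ with probabilities $1/4$, $1/4$, $3/8$ and $1/8$. Put $\nu_j'=\nu_j$ if $\Delta_j=1$, and $\nu_j'=-\nu_j$ otherwise. Given $\nu$, the $\Delta_j$ are independent, with success probability $2/5$ or $2/3$ according to the sign $\nu_j$. The same is true given $\nu'$. Each conditioning therefore defines a propensity score for which [A2] and [A5] hold with $c=1/3$.

Put $t_j=a_j\nu_j$ and $t_j'=a_j\nu_j'$. Let $m_t\in\cH^0$ attain the minimum in \eqref{F3} for the kernel $K^0$, so that
\begin{equation}\label{fit}
\|m_t\|^2+b\sum_{j=1}^k\{m_t(z_j)-t_j\}^2=t\trans\Gamma t .
\end{equation}
Define $m_{t'}$ in the same way. Since $E\nu_j=1/4=-E\nu_j'$, both $t\trans\Gamma t$ and $(t')\trans\Gamma t'$ have expectation
\[
\frac1{16}a\trans\Gamma a+\frac{15}{16}\sum_ja_j^2\Gamma_{jj}\le a\trans Ma=\alpha^2 .
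\]
With probability at least $1-2\alpha$, both are therefore at most $\alpha$.

Let $W=\sum_{j\in S}a_j(\nu_j-\nu_j')$. The differences $\nu_j-\nu_j'$ are i.i.d.\ and bounded by $2$, with mean $1/2$ and variance $7/4$. Thus $EW=\alpha q^{1/2}/2$, and $EW^4\le C(EW^2)^2$ for an absolute constant $C$. The Paley--Zygmund inequality for $W^2$ gives
\[
\Pr(|W|\ge\alpha q^{1/2}/4)\ge p_0,
\]
where $p_0\in(0,1]$ is absolute and does not depend on $\alpha$. Set $\alpha=p_0/4$. Let $\mathcal E$ be the event that $|W|\ge\alpha q^{1/2}/4$ and both quadratic forms are at most $\alpha$. Then $\Pr(\mathcal E)\ge p_0/2$.

\emph{Step 5: testing.} Fix $(\Delta,\nu)\in\mathcal E$. By \eqref{fit}, both $m_t$ and $m_{t'}$ have norm at most one. Consider a reference distribution in which the observed outcomes are independent normal variables with unit variance. Their mean is $t_j$ at $z_j$ and zero at $x_*$. This distribution is unchanged when $t$ is replaced by $t'$, because $t_j=t_j'$ whenever $\Delta_j=1$. By \eqref{fit}, the outcome distributions under $m_t$ and $m_{t'}$ each have Kullback--Leibler divergence at most $\alpha/2$ from it. They are therefore within total variation distance $\alpha^{1/2}\le1/2$ of each other.

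Under $m_t$, the target is $\theta_n=N^{-1}\sum_{j\in S}m_t(z_j)$. By \eqref{fit} and the Cauchy--Schwarz inequality, it is within $(\alpha/n)^{1/2}$ of $N^{-1}\sum_{j\in S}t_j$. The same holds for $t'$. The two targets thus differ by at least
\[
\frac{\alpha q^{1/2}}{4N}-2\Big(\frac\alpha n\Big)^{1/2}\ge\frac{\alpha q^{1/2}}{8N}=:2r .
\]
The inequality holds for large $\rho_0$, because $nq/N^2\ge\rho/(16C_K)$. For any estimator, the two conditional probabilities of an error of at least $r$ consequently sum to at least $1/2$.

Integrate over $\mathcal E$. Under one of the two priors, with probability at least $p_0/8$, the regression function has norm at most one and the error is at least $r$. Conditioning on $\nu$, or on $\nu'$ for the second prior, gives a single model in $\mathcal P_{n,b}$ with error probability at least $p_0/8$. Finally, $r\ge c_Kr_n$ for a suitable $c_K>0$, since $q\ge\Lambda/(16C_K)$ and $\rho\ge1$. \hfill$\square$

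\subsection*{S5. Proof of Lemma \ref{L2}}

Lists of one point give the lower bound. For the upper bound, consider any list $Z$ of $L$ points. By the Eckart--Young theorem, the eigenvalues of $\bK_Z$ after the $k$ largest sum to at most $Le_k$. Together with \eqref{F2}, this gives, for every $t>0$,
\begin{equation}\label{trace}
\sum_{j=1}^L\frac{s_t^2(z_j\mid Z_{-j})}{s_t^2(z_j\mid Z_{-j})+t}=\tr\{\bK_Z(\bK_Z+tI)^{-1}\}\le k+\frac{Le_k}t .
\end{equation}

Now fix a list of at most $N$ points, and write $s_j^2=s_\tau^2(z_j\mid Z_{-j})$. By \eqref{trace} with $t=\tau$, the terms with $s_j^2\le\tau$ sum to at most $2(k\tau+Ne_k)$, for every $k$.

To handle the other terms, put $t=\max(\tau,4e_k)$ and keep only the $L$ points with $s_j^2>t$. Their variances still exceed $t$ after the other points are removed and $\tau$ is raised to $t$. Then \eqref{trace} gives $L/2\le k+L/4$, so $L\le4k$. In decreasing order, the variances of ranks $4k+1,\ldots,4k+4$ are therefore at most $\max(\tau,4e_k)$. Hence those exceeding $\tau$ sum to at most $16\sum_{k<N}e_k$. \hfill$\square$

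\subsection*{S6. Proofs of Corollary \ref{C1} and Remark \ref{R4}}

We use the following standard bound for averaged Taylor polynomials \citep[Chapter 4]{bs}. For each cube $Q\subset[0,1]^d$ of side $h$, there is a continuous linear map $f\mapsto p_Q$ into the polynomials of degree less than $\ell$ such that
\begin{equation}\label{BH}
\sup_Q|f-p_Q|\le Ch^{\ell-d/2}\|f\| .
\end{equation}

\emph{Parts (a) and (c).} Partition $[0,1]^d$ into cubes of side $h$. Let $V$ be the orthogonal complement of $\{f:p_Q=0\text{ for all these cubes}\}$. Then $\dim V\le Ch^{-d}$, and \eqref{BH} gives $\mathrm{dist}^2(K_x,V)\le Ch^{2\ell-d}$. Hence $e_k\le C(1+k)^{1-2\ell/d}$. For $\lambda\le1$, Lemma \ref{L2} with $k=\lceil\lambda^{-d/(2\ell)}\rceil$ yields
\[
\rho\le C\Big\{\frac{\lambda^{-d/(2\ell)}}N+\frac{\psi_N}\lambda\Big\}
\le C\Big\{\Big(\frac{\psi_N}\lambda\Big)^{d/(2\ell)}+\frac{\psi_N}\lambda\Big\}.
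\]
Assumption [A3] holds because $\cH$ is uniformly dense in the continuous functions. Part (a) now follows from Theorem \ref{T2}. Taking $\lambda=1/n$ also gives $r_n^2\le C(n^{-1}+\psi_N)$.

For the reverse inequality, let $Z$ consist of the centers of the cubes of side $h=1/\lfloor N^{1/d}\rfloor$. A smooth bump of height one, supported in one cube, has squared norm at most $Ch^{d-2\ell}$. By \eqref{F1}, each leave-one-out variance is at least $h^{2\ell-d}/C$. Thus $\Lambda_N(\tau)\ge N^{2-2\ell/d}/C$. Combining this with $\Lambda_N(\tau)\ge\kappa$ proves (c).

\emph{Part (b).} We bound $ES_j$ in \eqref{key} directly, by a local polynomial argument familiar from scattered data approximation \citep{wendland}. Let $h_0=\lambda^{1/(2\ell)}$. For large $n$, we have $h_0\le1$ and $Nh_0^d\ge2$.

By equivalence of norms on polynomials and scaling, there is an integer $L=L(\ell,d)$ with the following property. Whenever a cube $Q$ is divided into $L^d$ equal subcubes, each polynomial $p$ of degree less than $\ell$ satisfies $|p|\ge\sup_Q|p|/2$ throughout one of them.

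Condition on $x_j=x$, and let $Q\subset[0,1]^d$ be a cube of side $h\ge h_0$ containing $x$. The other $N-1$ units of the class fall in a given subcube and belong to $R$ independently, each with probability at least a constant times $h^d$. Call $Q$ good if every subcube contains at least $c_1Nh^d$ such units. For small $c_1>0$, Chernoff's bound shows that $Q$ fails to be good with probability at most $L^d\exp(-c_2Nh^d)$, for some $c_2>0$.

If $Q$ is good, apply \eqref{BH} at $x$ and at the points of the subcube where $|p_Q|$ is large. This gives
\[
f(x)^2\le C\Big\{h^{2\ell-d}\|f\|^2+\frac1{Nh^d}\sum_{i\in R\setminus\{j\}}f(x_i)^2\Big\}.
\]
Since $\tau/(Nh^d)=\lambda h^{-d}\le h^{2\ell-d}$, identity \eqref{F1} gives $S_j\le Ch^{2\ell-d}$.

Apply this to cubes containing $x$ with sides $2^ih_0\le1$, $i\ge0$, and use the first good one. If none is good, the bound $S_j\le\kappa$ has the same form with the first side $2^ih_0$ that exceeds one. Therefore
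\[
ES_j\le Ch_0^{2\ell-d}\Big\{1+\sum_{i\ge1}2^{i(2\ell-d)}\exp(-c_22^{(i-1)d})\Big\}\le C\lambda^{1-d/(2\ell)} .
\]
By \eqref{classes} and the first inequality in \eqref{key}, $ED(\lambda)\le C\lambda^{-d/(2\ell)}/N\to0$. The last paragraph of Section S3 now gives \eqref{lin}.

\emph{The kernels in Remark \ref{R4}.} The Gaussian space on a cube embeds continuously in every Sobolev space. The argument above then shows that its widths $e_k$ decay faster than any power of $k$.

For the univariate second-order Sobolev space, $e_k\le C(1+k)^{-3}$. Take cumulative sums of approximating subspaces of dyadic dimensions, and let $W_j$ be their successive orthogonal differences. Then $\dim W_j\le C2^j$. Each $K_x$ is the sum of its projections on the $W_j$, and these have squared norm at most $C8^{-j}$. In the $d$-fold tensor product, take the sum of the spaces $W_{j_1}\otimes\cdots\otimes W_{j_d}$ over $j_1+\cdots+j_d\le J$. It has dimension $O(2^JJ^{d-1})$, and its squared distance from every $K_x$ is $O(8^{-J}J^{d-1})$. Hence $e_k=O(k^{-2})$, which is summable. \hfill$\square$

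\begin{thebibliography}{99}

\bibitem[Armstrong and Koles\'ar(2021)]{ak}
Armstrong, T. B. and Koles\'ar, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. \emph{Econometrica} 89, 1141--1177.

\bibitem[Balkus et~al.(2026)]{balkus}
Balkus, S. V., Laith, H. and Hejazi, N. S. (2026). On the use of cross-fitting in causal machine learning with correlated units. arXiv:2601.10899.

\bibitem[Brenner and Scott(2008)]{bs}
Brenner, S. C. and Scott, L. R. (2008). \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer.

\bibitem[Cheng(1994)]{cheng}
Cheng, P. E. (1994). Nonparametric estimation of mean functionals with data missing at random. \emph{J. Amer. Statist. Assoc.} 89, 81--87.

\bibitem[de~la Pe\~na and Gin\'e(1999)]{dlp}
de la Pe\~na, V. H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.

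\bibitem[Donoho(1994)]{donoho}
Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.

\bibitem[Han and Ding(2026)]{han}
Han, F. and Ding, P. (2026). Imputation is all you need: double robustness, semiparametric efficiency, and automatic covariate balance for estimating the average treatment effect. arXiv:2609.38692.

\bibitem[Hirshberg et~al.(2019)]{hmz}
Hirshberg, D. A., Maleki, A. and Zubizarreta, J. R. (2019). Minimax linear estimation of the retargeted mean. arXiv:1901.10296.

\bibitem[Hirshberg and Wager(2021)]{hw}
Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

\bibitem[Janson(2004)]{janson}
Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.

\bibitem[Kallus(2020)]{kallus}
Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{J. Mach. Learn. Res.} 21(62), 1--54.

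\bibitem[Liu et~al.(2017)]{liu}
Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

\bibitem[Mou et~al.(2023)]{mou}
Mou, W., Ding, P., Wainwright, M. J. and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.

\bibitem[Robins and Ritov(1997)]{rr}
Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.

\bibitem[Robins et~al.(1994)]{rrz}
Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

\bibitem[Robins et~al.(2009)]{rtlv}
Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

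\bibitem[Tuo and Zou(2024)]{tuo}
Tuo, R. and Zou, L. (2024). Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248.

\bibitem[Wang and Kim(2021)]{wk}
Wang, H. and Kim, J. K. (2021). Statistical inference using regularized M-estimation in the reproducing kernel Hilbert space for handling missing data. arXiv:2107.07371.

\bibitem[Wendland(2005)]{wendland}
Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

\bibitem[Wong and Chan(2018)]{wong}
Wong, R. K. W. and Chan, K. C. G. (2018). Kernel-based covariate functional balancing for observational studies. \emph{Biometrika} 105, 199--213.

\bibitem[Yu et~al.(2026)]{yu}
Yu, S., Chen, Y., Du, J.-H. and Li, G. (2026). Semiparametric inference for dynamic causal effects from observational time series. arXiv:2609.27531.

\bibitem[Zaytsev et~al.(2026)]{zaytsev}
Zaytsev, A., Koldasbayeva, D. and Serov, E. (2026). Reliable risk estimation with kernel mean matching under dependent sampling. arXiv:2610.18292.

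\end{thebibliography}

\end{document}
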